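# On How Long Gibbs Output for Multilevel Models Resembles an Independent Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the finest block of random effects in a multilevel model has a large prior variance $\sigma_0^2$, the Gibbs sampler may drift and yet behave well for estimable functions. For normal data and known variances, their lag-one autocovariance is known to vanish as $\sigma_0^2\to\infty$. We bound the Hellinger distance $H_T$ between $T$ successive stationary iterates of the whole estimable vector and $T$ independent posterior draws.

For a priori independent blocks, any bounded likelihood and any fixed updating order, $H_T^2$ is at most $2T$ times a posterior mutual information. For normal priors, a bound on posterior covariances gives $H_T=O(\sqrt d\,T/\sigma_0^2)$, where $d$ counts the parameters outside the finest block. Suppose also that the log likelihood has bounded curvature, a fourth moment bound holds, and the remaining effects have prior variances of a common order $\lambda$ between a constant and $\sigma_0^2$. If the finest block and a block of dimension comparable to $d$ are at the two ends of the sweep, then $H_T$ has exact order
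$$\min\{1,\ \sqrt{d\,T\min(T,\lambda)}/\sigma_0^2\}.$$
For a fixed likelihood with finite second moment, we also treat unknown random effects variances and, when all priors are vague, a fixed starting value.

*Key words:* Autocorrelation; estimable function; exact sampling; Hellinger distance; identifiability.

## 1 Introduction

A model with random effects at several levels has more parameters than its likelihood can identify. Under vague priors, the Gibbs sampler wanders slowly along the unidentified directions. The quantities one reports are usually estimable, however, and their output often looks far better than the convergence rate would suggest.

Gelfand, Carlin and Trevisani (2000), henceforth GCT, explained this for normal data with known variance components. Their Theorem 1 says that, in any updating order, the stationary lag-one autocovariance of an estimable function vanishes as $\sigma_0^2\to\infty$. Their Theorem 2, extending Gelfand and Sahu (1999), gives a condition under which each iterate becomes an exact posterior draw as all variances grow. Both are limits at a fixed lag or iteration. GCT treat non-normal data by approximation and simulation, and unknown variances by simulation.

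Several other lines of work are close. Liu, Wong and Kong (1994) bound autocorrelations by maximal correlations. Liu and Wu (1999), Meng and van Dyk (1999) and Hobert (2001) study well behaved subchains of samplers with improper targets. Roberts and Sahu (1997) compute Gaussian convergence rates, and Zanella and Roberts (2021) split balanced Gaussian samplers into independent chains, the finest of which is sampled exactly. Ascolani and Zanella (2024) and Ascolani, Lavenant and Zanella (2024) give mixing bounds for non-Gaussian targets; the latter involve a condition number that diverges in the unidentified limit. Rabinovich et al. (2016) study function-specific mixing times, and Liang, Mitra and Wibisono (2024) the mutual information between distant Langevin iterates.

Our aim is to determine how many iterations of estimable output can be treated as an independent posterior sample, for all purposes at once. We know of no earlier answer in this setting. Under the conditions of Corollary 1, the number is of order $\sigma_0^2/\sqrt d$ when all variances grow together, and $\sigma_0^4/d$ when only $\sigma_0^2$ grows. The upper bounds hold in every updating order and use no normal approximation. The lower bound needs the restrictions listed in the abstract. Throughout, any dispersion parameter of the first stage is known.

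Section 2 works through a small example. Section 3 proves two upper bounds, the lower bound, and a result for fixed starting values. Section 4 allows unknown variance components, and Section 5 checks the conditions for normal, Poisson and binomial responses.

## 2 An Elementary Example

We use the example of GCT. Let $Y\sim N(\theta,1)$, with $\theta=\beta_0+\beta_1$ and independent priors $\beta_i\sim N(0,\sigma_i^2)$. Put $\epsilon_i=\sigma_i^2/(1+\sigma_i^2)$. Each block evolves as an autoregression with coefficient $\epsilon_0\epsilon_1$, and their lag-one calculation extends to
$$\operatorname{corr}(\theta^{(t)},\theta^{(t+k)})=-\frac{(\epsilon_0\epsilon_1)^k}{\sigma_0^2+\sigma_1^2},\qquad k\ge1 .$$
For $1\le\sigma_1^2\le\sigma_0^2$, these correlations are of order $\sigma_0^{-2}$ and persist for about $\sigma_1^2$ lags.

Now take $d$ independent copies and $T\ge2$ iterations. The squared off-diagonal correlations have a sum of order $d\,T\min(T,\sigma_1^2)/\sigma_0^4$. By Devroye, Mehrabian and Reddad (2018, Theorem 1.1), the total variation distance from independent sampling is of the order of the square root of this sum, truncated at 1. Section 3 obtains the same order, in Hellinger distance, when no Gaussian formula is available.

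## 3 Technical Results

As in model (2) of GCT, the linear predictor is $X_0\theta$, where $X_0$ has full column rank and
$$\theta=\beta_0+u\in\mathbb R^r,\qquad u=\sum_{i=1}^b\Delta_i\beta_i .$$
The estimable functions are the linear functions of $\theta$. The likelihood is any bounded function $L(\theta)$. When it is integrable, $\nu$ denotes its normalization and $\mu_2=\int|\theta|^2d\nu$. The blocks are a priori independent with densities $p_i$. The posterior $\pi$ is assumed proper, $\pi_\theta$ and $\pi_u$ are its marginals, and $C$ is the posterior covariance of $\theta$.

Write $\gamma_0=\beta_0$ and $\gamma_i=\Delta_i\beta_i$. For $i\ge1$, let $\mathcal M_i$ be the column space of $\Delta_i$, with dimension $d_i\ge1$ and orthogonal projection $\Pi_i$. Let $\Pi$ project onto $\mathcal M=\sum_i\mathcal M_i$, and put $d=\sum_id_i$.

A sweep draws each block from its full conditional, in a fixed order. Let $A$ list the blocks updated before $\beta_0$ and $B$ those updated after it. For $i\ge1$ the full conditional is proportional to $L(w+\Delta_i\beta_i)p_i(\beta_i)$, with $w=\theta-\Delta_i\beta_i$ held fixed. Hence:

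$(*)$ *In the coordinates $(\theta,\beta_1,\dots,\beta_b)$, an update of block $i\ge1$ reads and changes only $(\theta,\beta_i)$.*

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $h^2\le\mathrm{KL}$, $h^2/2\le\mathrm{TV}\le h$, and the Cauchy–Schwarz bound
$$|E_PU-E_QU|\le h(P,Q)\{2E_PU^2+2E_QU^2\}^{1/2}.\tag{1}$$
With $\theta^{(t)}$ recorded at the end of sweep $t$, define
$$H_T=h\big(\operatorname{law}(\theta^{(1)},\dots,\theta^{(T)}),\ \pi_\theta^{\otimes T}\big).$$
Except in Subsection 3.4, the chain is stationary. Since Gibbs updates are reversible, reversing the updating order leaves $H_T$ unchanged.

The *normal prior* is
$$\beta_0\sim N(0,\sigma_0^2I),\qquad p_i(\beta_i)\propto\exp(-\beta_i^\top V_i\beta_i/2\sigma_i^2),\quad V_i\succeq0,\quad i\ge1.\tag{2}$$
A nonsingular precision $V_0/\sigma_0^2$ for $\beta_0$ reduces to this form by a linear change of variables. Under (2), the $\gamma_i$ themselves form a Gibbs sampler with independent normal priors, possibly improper.

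Let $D=(\Delta_1,\dots,\Delta_b)$, let $V$ be block diagonal with blocks $V_i/\sigma_i^2$, and put $J=D^\top D+\sigma_0^2V$. Given $\theta$, the vector $(\beta_1,\dots,\beta_b)$ is $N(J^{-1}D^\top\theta,\sigma_0^2J^{-1})$. With $W=DJ^{-1}D^\top$, so that $0\preceq W\preceq\Pi$, we have
$$u=W\theta+\xi,\qquad \pi_\theta(\theta)\propto L(\theta)\exp\{-\theta^\top(I-W)\theta/2\sigma_0^2\},\tag{3}$$
where $\xi\sim N(0,\sigma_0^2W)$ is independent of $\theta$. If $u$ has a proper prior with covariance $\Sigma$, then $W=\Sigma(\sigma_0^2I+\Sigma)^{-1}\preceq\Sigma/\sigma_0^2$. If $\mu_2<\infty$, Jensen's inequality gives
$$d\pi_\theta/d\nu\le\exp(\mu_2/2\sigma_0^2).\tag{4}$$

### 3.1 An information bound for estimable parameters

In this subsection the priors are arbitrary. Each block may have a hyperparameter $\omega_i$, updated once anywhere in the sweep, provided the pairs $(\beta_i,\omega_i)$ are a priori independent. For $i\ge1$, the draw of $\omega_i$ depends only on $\beta_i$ and is used only at the next update of $\beta_i$. We absorb it into that update, and $(*)$ remains true.

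Put $z=(\beta_1,\dots,\beta_b,\omega_0)$ and $y=(\beta_i)_{i\in B}$, and let $\mathcal I$ denote posterior mutual information. Let $\theta'_t$ be the value of $\theta$ just after $\beta_0$ is updated in sweep $t$. Consider the law $\mathsf P$ of
$$y^{(0)},\ \theta'_1,\ (\theta^{(1)},y^{(1)}),\ \dots,\ \theta'_T,\ (\theta^{(T)},y^{(T)}).$$
Given the entire past of the sampler, $\theta'_t$ is drawn from $\pi(\theta\mid z)$ at the current $z$. By $(*)$, the pair $(\theta^{(t)},y^{(t)})$ is then obtained from $(\theta'_t,y^{(t-1)})$ by a fixed Markov kernel. Stationarity shows that this kernel preserves the posterior law of $(\theta,y)$.

Let $\mathsf Q$ use the same initial law and the same kernel, but draw $\theta'_t$ from $\pi(\theta\mid y^{(t-1)})$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le T\,E\,\mathrm{KL}\{\pi(\cdot\mid z)\,\|\,\pi(\cdot\mid y)\}=T\,\mathcal I(\theta;z\mid y).$$

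Under $\mathsf Q$, each $(\theta^{(t)},y^{(t)})$ has the posterior law, and later outputs depend on it only through $y^{(t)}$. So $\theta^{(t)}$ has mutual information at most $\mathcal I(\theta;y)$ with all later outputs together. Summing over $t$, the output under $\mathsf Q$ has relative entropy at most $T\mathcal I(\theta;y)$ from $\pi_\theta^{\otimes T}$. The triangle inequality yields
$$H_T\le\{T\mathcal I(\theta;z\mid y)\}^{1/2}+\{T\mathcal I(\theta;y)\}^{1/2}\le\{2T\mathcal I(\theta;z)\}^{1/2}.$$

Under (2), compare the normal law of $z$ given $\theta$ with the same law at $E\theta$. This gives
$$\mathcal I(\theta;z)\le\operatorname{tr}(WC)/2\sigma_0^2.\tag{5}$$
We have proved the following.

**Theorem 1.** *For a priori independent blocks, with or without hyperparameters, and any fixed updating order,*
$$H_T^2\le2T\,\mathcal I(\theta;z).$$
*Under the normal prior (2), $H_T^2\le T\operatorname{tr}(WC)/\sigma_0^2$.*

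By (4), any fixed likelihood with $\mu_2<\infty$ therefore has $H_T\to0$ whenever $T=o(\sigma_0^2)$, uniformly in the other variances.

**Remark 1.** For centered functions $f$ and $g$, (1) gives
$$|\operatorname{cov}\{f(\theta^{(t)}),g(\theta^{(t+k)})\}|\le2H_{k+1}\|f\|_4\|g\|_4 .$$
If $\beta_0$ has a singular precision $V_0/\sigma_0^2$, the calculation behind (5) gives the bound $\operatorname{tr}(V_0C)/2\sigma_0^2$. In GCT's normal model, $C\preceq(X_0^\top X_0)^{-1}$. Their Theorem 1 follows, with a rate and at every lag.

### 3.2 A second-order bound for estimable parameters

When the covariance of $\theta$ is bounded, Theorem 1 reaches $T=o(\sigma_0^2/d)$. The example suggests the longer range $T=o(\sigma_0^2/\sqrt d)$. The reason is that $u$ moves little during such a run, and a nearly constant $u$ is hard to detect. Lacker (2023) found a similar gain over first-order entropy bounds in propagation of chaos.

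Assume (2), and write
$$\nu_u(d\theta)\propto L(\theta)\exp(-|\theta-u|^2/2\sigma_0^2)\,d\theta$$
for the posterior law of $\theta$ given $u$. We require constants $c,\delta$ and a closed convex set $\mathcal U\subset\mathcal M$ such that
$$\Pi C\Pi\preceq cI,\qquad \Pi\operatorname{Cov}(\nu_u)\Pi\preceq cI\ \text{ for }u\in\mathcal U,\qquad \pi(u\notin\mathcal U)\le\delta.\tag{6}$$

**Theorem 2.** *Under (2) and (6), for every fixed updating order and every $T$,*
$$H_T\le\frac{5c\sqrt d\;T}{\sigma_0^2}+9\sqrt{T\delta}.$$

The bound does not otherwise involve $r$, the number of blocks, or their variances.

We use two published facts. Suppose that $\varrho$ has density $e^{-\Phi}$ on a closed convex set, with $\nabla^2\Phi\succeq I/v$. Then $\operatorname{var}_\varrho f\le vE_\varrho|\nabla f|^2$ (Brascamp and Lieb, 1976). Also the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\varrho',\varrho)\le2v\,\mathrm{KL}(\varrho'\|\varrho)$ for every $\varrho'$ (Otto and Villani, 2000; Bobkov and Ledoux, 2000).

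The laws $\nu_u$ form an exponential family with natural parameter $u/\sigma_0^2$. Taylor's formula for its log normalizer gives
$$\mathrm{KL}(\nu_u\|\nu_{u'})\le\frac{c}{2\sigma_0^4}|u-u'|^2,\qquad u,u'\in\mathcal U.\tag{7}$$

The first lemma is a Markov type inequality in the sense of Ball (1992). Its proof is the projection argument behind the union bound of Gao (2015); see also O'Donnell and Venkateswaran (2021).

**Lemma 1.** *Let $Z_0\sim\pi,Z_1,\dots,Z_n$ be the states produced by a fixed sequence of Gibbs updates. Let $P_j$ be conditional expectation given the blocks not updated at step $j$. For vector functions in $L^2(\pi)$, put $\mathcal E(f)=\sum_j\|f-P_jf\|_2^2$. Then*
$$E|f(Z_n)-f(Z_0)|^2\le4\mathcal E(f),\qquad |E\langle f(Z_0),g(Z_n)-g(Z_0)\rangle|\le2\sqrt{\mathcal E(f)\mathcal E(g)}.$$

*Proof.* Use inner products in $L^2(\pi)$. Put $f_j=P_j\cdots P_1f$ and $e=\langle f-f_n,f\rangle$. Then $E\langle f(Z_0),g(Z_n)\rangle=\langle f_n,g\rangle$, so $E|f(Z_n)-f(Z_0)|^2=2e$. Moreover,
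$$\sum_j\|f_{j-1}-f_j\|_2^2=\|f\|_2^2-\|f_n\|_2^2\le2e .$$
Therefore
$$|\langle f-f_n,g\rangle|=\Big|\sum_j\langle f_{j-1}-f_j,\,g-P_jg\rangle\Big|\le\sqrt{2e\,\mathcal E(g)}.$$
Taking $g=f$ gives $e\le2\mathcal E(f)$, and both claims follow. ∎

Given the other blocks, $\gamma_i$ differs from $\Pi_i\theta$ by a constant. So an update of block $i$ contributes at most $\operatorname{tr}(\Pi_iC\Pi_i)\le cd_i$ to $\mathcal E(\gamma_i)$, and other updates contribute nothing. Square integrability of $\gamma_i$ follows from the normal law preceding (3).

Now allow $A$ and $B$ to be any disjoint ordered lists. Let $\mathsf P_{A,B}$ be the law of $T$ outputs when the chain starts from $\pi$, sweeps through $A,0,B$, and never updates the other blocks. Put $d_A=\sum_{i\in A}d_i$.

**Lemma 2.** *Under (2) and (6),*
$$h(\mathsf P_{A,B},\mathsf P_{\emptyset,B})\le(1+\sqrt2)\,c\sqrt{d_A}\,T/\sigma_0^2+2\sqrt{2T\delta}.$$

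*Proof.* Let $u_t$ and $x_t$ be the values of $u$ and $\sum_{i\in A}\gamma_i$ when $\beta_0$ is updated in sweep $t$. Set $\tilde u_t=u_t-x_t+x_1$. We define three laws for the full path, which differ only in the draw of $\theta$ at this update.

- $\mathsf P$, the actual chain, draws from $\nu_{u_t}$.
- $\mathsf Q$ draws from $\nu_{\tilde u_t}$.
- $\mathsf R$ draws from $\nu_{\tilde u_t}$ if both $u_t,\tilde u_t\in\mathcal U$, and from $\nu_{u_t}$ otherwise.

Under $\mathsf Q$, updates in $A$ after the first sweep do not affect the output. Their changes to $\theta$ are overwritten, $\tilde u_t$ ignores their changes to $u$, and by $(*)$ the updates in $B$ do not read them. Thus the output has law $\mathsf P_{\emptyset,B}$, and each $\tilde u_t$ has law $\pi_u$.

Lemma 1 gives $E_{\mathsf P}|x_t-x_1|^2\le4(t-1)cd_A$. By the chain rule and (7),
$$h^2(\mathsf P,\mathsf R)\le\frac{c}{2\sigma_0^4}\sum_{t=1}^T4(t-1)cd_A\le\frac{c^2d_AT^2}{\sigma_0^4}.$$

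We can couple $\mathsf R$ and $\mathsf Q$ to agree until $u_t$ or $\tilde u_t$ first leaves $\mathcal U$. Since $\sqrt{\mathsf R(G)}\le\sqrt{\mathsf P(G)}+h(\mathsf P,\mathsf R)$ for every event $G$,
$$\begin{aligned}\mathrm{TV}(\mathsf R,\mathsf Q)&\le\mathsf R(\text{some }u_t\notin\mathcal U)+\mathsf Q(\text{some }\tilde u_t\notin\mathcal U)\\&\le\{\sqrt{T\delta}+h(\mathsf P,\mathsf R)\}^2+T\delta .\end{aligned}$$
Hence $h(\mathsf R,\mathsf Q)\le\sqrt2\,h(\mathsf P,\mathsf R)+2\sqrt{2T\delta}$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 2.* We may assume $c\le\sigma_0^2/2$ and $\delta<1$, since $H_T\le\sqrt2$.

Lemma 2 replaces $\mathsf P_{A,B}$ by $\mathsf P_{\emptyset,B}$. Reversing time turns the latter into $\mathsf P_{\bar B,\emptyset}$, where $\bar B$ is $B$ in reverse order. A second application replaces this by $\mathsf P_{\emptyset,\emptyset}$, which is invariant under reversal. Thus
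$$h(\mathsf P_{A,B},\mathsf P_{\emptyset,\emptyset})\le(2+\sqrt2)\,c\sqrt d\,T/\sigma_0^2+4\sqrt{2T\delta}.\tag{8}$$

Under $\mathsf P_{\emptyset,\emptyset}$, we draw $u\sim\pi_u$ once and then draw the outputs independently from $\nu_u$. Replace $\pi_u$ by $\varrho=\pi_u(\cdot\mid\mathcal U)$. This moves the output law by at most $\sqrt{2\delta}$ in $h$, and the product of its marginals by at most $\sqrt{2T\delta}$.

On $\mathcal U$, the density of $\varrho$ is a log-concave prior factor times $\int L(\theta)e^{-|\theta-u|^2/2\sigma_0^2}d\theta$. The negative logarithm of this integral has Hessian on $\mathcal M$ at least
$$(\sigma_0^{-2}-c\sigma_0^{-4})I\succeq I/2\sigma_0^2 .$$
So the two facts quoted above apply to $\varrho$ with $v=2\sigma_0^2$.

For the rest of the proof, mutual information refers to the model with $u\sim\varrho$. Put $\bar u=E_\varrho u\in\mathcal U$. By (7) and the variance bound,
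$$\mathcal I(u;\theta^{(1)})\le E_\varrho\mathrm{KL}(\nu_u\|\nu_{\bar u})\le cd/\sigma_0^2 .$$
Let $\varrho_t$ be the law of $u$ given the first $t-1$ outputs. Their conditional independence gives
$$E\,\mathrm{KL}(\varrho_t\|\varrho)\le(t-1)cd/\sigma_0^2 .$$

Couple $\varrho_t$ and $\varrho$ optimally. Joint convexity of relative entropy, (7) and the transport inequality give
$$\begin{aligned}\mathcal I(\theta^{(t)};\theta^{(1)},\dots,\theta^{(t-1)})&=E\,\mathrm{KL}\Big(\int\nu_u\,d\varrho_t\,\Big\|\int\nu_u\,d\varrho\Big)\\&\le\frac{c}{2\sigma_0^4}E\,\mathcal W_2^2(\varrho_t,\varrho)\le\frac{2(t-1)c^2d}{\sigma_0^4}.\end{aligned}$$
Summing over $t$, the output law is within $c\sqrt d\,T/\sigma_0^2$ of the product of its marginals. Add this and the two truncation errors to (8). The resulting constants are $3+\sqrt2<5$ and $6\sqrt2<9$. ∎

### 3.3 A matching lower bound

Suppose now that the priors in (2) are proper. Let $S_i$ be the prior covariance of $\gamma_i$, so that $\Sigma=\sum_{i\ge1}S_i$. We assume that $\log L$ is twice continuously differentiable and that
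$$-\nabla^2\log L\preceq MI,\qquad E\langle x,\theta-E\theta\rangle^4\le c^2\quad\text{for }|x|=1.\tag{9}$$
In particular $C\preceq cI$. For the priors, we assume
$$S_1\succeq\lambda\Pi_1,\qquad \Sigma\preceq\kappa\lambda I,\qquad \max\{1,8c(1+\kappa)\}\le\lambda\le\sigma_0^2.\tag{10}$$

**Theorem 3.** *Assume (9) and (10), and let $\beta_0$ and $\beta_1$ occupy the two ends of the sweep. There is $k>0$, depending only on $c,M,\kappa$, such that for all $T\ge2$,*
$$H_T\ge k\min\Big\{1,\ \frac{\sqrt{d_1T\min(T,\lambda)}}{\sigma_0^2}\Big\}.$$

Some upper restriction on $\lambda$ is needed: in Section 2, a flat prior on $\beta_1$ makes the output exactly independent.

*Proof.* By reversal, let $\beta_1$ be first and $\beta_0$ last. Below, $k$ and $K$ are positive constants depending only on $c,M,\kappa$, and $S_1^{-1}$ is the inverse on $\mathcal M_1$.

*Scores.* Define
$$F=\Pi_1\nabla\log L(\theta)-S_1^{-1}\gamma_1,\qquad G=\Pi_1\{\nabla\log L(\theta)-\beta_0/\sigma_0^2\}.$$
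These are the score of the full conditional of $\gamma_1$ and the projected score of that of $\beta_0$. Integration by parts, with cutoffs, shows that each has mean zero and covariance at most $(M+1)\Pi_1$ under its full conditional.

Since $\beta_0$ is drawn last, these moment statements hold for $G^{(t)}$ given all earlier sweeps. Since $\gamma_1^{(s)}$ is discarded at the start of sweep $s+1$, they hold for $F^{(s)}$ given all later sweeps. Thus $G^{(t)}$ is a martingale difference and $F^{(s)}$ is a reverse martingale difference.

Let $g$, $\bar F$ and $\bar G$ be the posterior-centered versions of $\Pi_1\nabla\log L(\theta)$, $S_1^{-1}\gamma_1$ and $\Pi_1\beta_0/\sigma_0^2$, respectively. Then
$$g=F+\bar F=G+\bar G .$$

*Moments of the prior terms.* Put $S=\sigma_0^2I+\Sigma$. Normal conditioning on $\theta$ gives
$$\bar F=\Pi_1S^{-1}(\theta-E\theta)+\xi_F,\qquad \bar G=\Pi_1S^{-1}(\theta-E\theta)+\xi_G .$$
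Here $(\xi_F,\xi_G)$ is centered normal and independent of $\theta$, with
$$\operatorname{Cov}(\xi_F)\preceq\Pi_1/\lambda,\qquad \operatorname{Cov}(\xi_G)=\Pi_1(\sigma_0^{-2}I-S^{-1})\Pi_1\preceq\kappa\lambda\Pi_1/\sigma_0^4,$$
and $E\xi_F\xi_G^\top=-\Pi_1S^{-1}\Pi_1$. By (9), (10) and Minkowski's inequality,
$$\|\bar F\|_4\le K\sqrt{d_1/\lambda},\qquad \|\bar G\|_4\le K\sqrt{d_1\lambda}/\sigma_0^2.\tag{11}$$
Also $\operatorname{Cov}(g)\preceq2\operatorname{Cov}(G)+2\operatorname{Cov}(\bar G)\preceq K\Pi_1$. Since $\sigma_0^2I\preceq S\preceq(1+\kappa)\sigma_0^2I$,
$$E\langle\bar F,\bar G\rangle\le\frac{cd_1}{\sigma_0^4}-\frac{d_1}{(1+\kappa)\sigma_0^2}.$$

One sweep contributes at most $cd_1/\lambda^2$ to $\mathcal E(\bar F)$ and at most $cd_1/\sigma_0^4$ to $\mathcal E(\bar G)$. By Lemma 1, for $s<t$,
$$|E\langle\bar F^{(s)},\bar G^{(t)}\rangle-E\langle\bar F,\bar G\rangle|\le\frac{2(t-s)cd_1}{\lambda\sigma_0^2}.$$
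Take $m=\min\{T-1,\lfloor\lambda/(8c(1+\kappa))\rfloor\}\ge1$. It follows that
$$E\langle\bar F^{(s)},\bar G^{(t)}\rangle\le-\frac{d_1}{2(1+\kappa)\sigma_0^2},\qquad 0<t-s\le m.\tag{12}$$

*A test statistic.* Sum over the pairs $1\le s<t\le T$ with $t-s\le m$, of which there are between $Tm/2$ and $Tm$. Set
$$U=\sum\langle g^{(s)},g^{(t)}\rangle=\underbrace{\sum\langle g^{(s)},G^{(t)}\rangle}_{U_1}+\underbrace{\sum\langle F^{(s)},\bar G^{(t)}\rangle}_{U_2}+\underbrace{\sum\langle\bar F^{(s)},\bar G^{(t)}\rangle}_{U_3}.$$
The statistic $U$ is a function of the estimable output alone.

Grouped by $t$, the terms of $U_1$ are martingale differences. Grouped by $s$, those of $U_2$ are reverse martingale differences. Both sums have mean zero, so (12) gives
$$|EU|\ge kTmd_1/\sigma_0^2 .$$

The $F^{(s)}$ are orthogonal, and $m\le K\lambda$. Hence a sum of at most $m$ of the $g^{(s)}$ has $L^2$ norm at most
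$$\sqrt{m(M+1)d_1}+m\|\bar F\|_2\le K\sqrt{md_1}.$$
The conditional covariance bounds and (11) now give
$$EU_1^2\le KTmd_1,\qquad EU_2^2\le KTm^2d_1\lambda/\sigma_0^4\le KTmd_1,\qquad \|U_3\|_2\le KTmd_1/\sigma_0^2 .$$

Under independent sampling, $U$ has mean zero and second moment at most $Tm\operatorname{tr}\{\operatorname{Cov}(g)^2\}\le KTmd_1$. With $x=\sqrt{Tmd_1}/\sigma_0^2$, inequality (1) therefore yields $H_T\ge kx/(1+x)$. Finally, $m\ge k\min(T,\lambda)$. ∎

**Corollary 1.** *Assume the conditions of Theorem 3, condition (6) with $\delta\le c^2/\sigma_0^4$, and $d\le\kappa d_1$. Then for all $T\ge2$,*
$$H_T\asymp\min\Big\{1,\ \frac{\sqrt{d\,T\min(T,\lambda)}}{\sigma_0^2}\Big\},$$
*with constants depending only on $c,M,\kappa$.*

*Proof.* Theorem 2 gives $H_T\le14c\sqrt d\,T/\sigma_0^2$. Theorem 1 and $W\preceq\Sigma/\sigma_0^2$ give $H_T^2\le c\kappa\lambda dT/\sigma_0^4$. Also $H_T\le\sqrt2$. Theorem 3 gives the lower bound. ∎

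Thus, for $\lambda\asymp\sigma_0^2$, the output is asymptotically indistinguishable from independent sampling if and only if $T=o(\sigma_0^2/\sqrt d)$. For bounded $\lambda$, the condition is $T=o(\sigma_0^4/d)$.

### 3.4 An exact sampling result from a fixed start

We now drop stationarity. For blockwise updating, the next result extends Theorem 2 of GCT to non-normal data and to the joint law of a growing number of iterates.

**Theorem 4.** *Fix the design, the $V_i$, and a likelihood with $\mu_2<\infty$. Under (2), let $\sigma^2=\min_{i\ge0}\sigma_i^2\to\infty$, with any fixed updating order. Suppose that $\gamma_1,\dots,\gamma_b$ are $o_P(\sigma)$ when $\beta_0$ is first updated. If $T=o(\sigma^2)$, then $H_T\to0$.*

The starting condition holds for every fixed initial value if $\beta_0$ is updated first. It holds in any order if $L$ is also positive and log-concave, because the preceding draws then converge to draws from proper flat-prior conditionals.

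*Proof.* After multiplying $\sigma$ by a constant, the prior precision $Q_i$ of each $\gamma_i$ is at most $I/\sigma^2$. Start the path at the first update of $\beta_0$, so that it has $n\le(b+1)T$ updates. Let $\mathsf P$ be its law. Let $\mathsf Q$ be the law from the same initial values when every $\gamma_i$ has a flat prior.

Under $\mathsf Q$, each update of $\beta_0$ draws a fresh $\theta\sim\nu$. Every other update preserves $\nu$ and moves $\theta$ by a rule depending only on $\theta$. The outputs are therefore independent with law $\nu$. For $i\ge1$, successive increments of $\gamma_i$ are independent and identically distributed, with mean zero and second moment at most $4\mu_2$.

At update $j$, let $\rho$ be the flat conditional of the block being drawn, with mean $\bar\gamma_j$ and total variance $s_j^2$. Then $E_{\mathsf Q}s_j^2\le\mu_2$. The true conditional is proportional to $\phi\rho$, where $\phi(\gamma)=\exp(-\gamma^\top Q_i\gamma/2)$.

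Since $(x-1)e^{-x/2}<1/2$ for $x\ge0$, we have $\nabla^2\phi\preceq I/2\sigma^2$. Hence $E_\rho\phi\le\phi(\bar\gamma_j)+s_j^2/4\sigma^2$. When $|\bar\gamma_j|\le\sigma$, the relative entropy of $\rho$ from the true conditional is
$$\log E_\rho\phi-E_\rho\log\phi\le\log\Big(1+\frac{\sqrt e\,s_j^2}{4\sigma^2}\Big)+\frac{s_j^2}{2\sigma^2}\le\frac{s_j^2}{\sigma^2}.$$
Let $\mathsf R$ use the true conditional when $|\bar\gamma_j|\le\sigma$ and the flat one otherwise. Then $\mathrm{KL}(\mathsf Q\|\mathsf R)\le n\mu_2/\sigma^2\to0$.

Under $\mathsf Q$, Kolmogorov's inequality shows that every $\gamma_i$ with $i\ge1$ is $o_P(\sigma)$, uniformly along the path. Chebyshev's inequality and a union bound give the same for $\theta$, and hence for $\gamma_0$. They also give it for the differences between the draws and their conditional means. So $\max_j|\bar\gamma_j|\le\sigma$ with probability tending to one under $\mathsf Q$, and therefore under $\mathsf R$.

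The laws $\mathsf R$ and $\mathsf P$ agree until this bound fails, so $\mathrm{TV}(\mathsf P,\mathsf Q)\to0$. Finally, (4) gives $h^2(\pi_\theta^{\otimes T},\nu^{\otimes T})\le T\mu_2/2\sigma_0^2\to0$. ∎

## 4 Unknown Variance Components

GCT ask whether their conclusions survive when the variances have hyperpriors favoring large values. Theorem 1 answers this for the stationary chain, with a condition on just one hyperprior.

**Corollary 2.** *Let $\mu_2<\infty$, and let (2) hold conditionally on independent variance components, each updated once per sweep. Give $\tau_0=\sigma_0^{-2}$ a gamma prior with shape $a>0$ and rate $\zeta$. The other hyperpriors are arbitrary, subject to a proper posterior. In every fixed updating order,*
$$H_T^2\le8T\mu_2\,(a+r/2)/\zeta .$$

*Proof.* Let $\omega$ collect the variance components. Put $\alpha=a+r/2$ and $\bar\tau=\alpha/\zeta$. We may assume $\mu_2\bar\tau\le1/4$, since $H_T^2\le2$. Applying (5) and (4) conditionally on $\omega$ gives
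$$\begin{aligned}\mathcal I(\theta;z)&\le\mathcal I(\theta;z\mid\omega)+E\,\mathrm{KL}\{\pi(\theta\mid\omega)\|\nu\}\\&\le\tfrac12\mu_2E(\tau_0e^{\tau_0\mu_2/2})+\tfrac12\mu_2E\tau_0 .\end{aligned}$$
Given $\beta_0$, the precision $\tau_0$ is gamma with shape $\alpha$ and rate $\zeta+|\beta_0|^2/2$. Its posterior is thus stochastically smaller than the gamma law with shape $\alpha$ and rate $\zeta$. Hence $E\tau_0\le\bar\tau$ and
$$E(\tau_0e^{\tau_0\mu_2/2})\le\bar\tau(1-\mu_2/2\zeta)^{-\alpha-1}\le\sqrt e\,\bar\tau ,$$
where we used $\mu_2/2\zeta\le1/(8\alpha)$ and $\alpha\ge1/2$. Theorem 1 now gives $H_T^2\le3T\mu_2\bar\tau$. ∎

For a fixed model and shape $a$, the first $o(\zeta)$ stationary iterates are therefore asymptotically an independent posterior sample. We do not claim that the dependence on $r$ is sharp here.

## 5 Normal, Poisson and Binomial Examples

Suppose first that $-\nabla^2\log L\succeq I/c_0$. By (3) and the Brascamp–Lieb inequality, (6) holds with $c=c_0$, $\mathcal U=\mathcal M$ and $\delta=0$. Applying that inequality to the square of a centered linear function gives the moment bound in (9) with $c=\sqrt5\,c_0$. Normal responses are therefore covered in any dimension.

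For example, take a one-way layout with unit error variance, group sizes $n_j$ and group effects of variance $\sigma_0^2$. Theorem 2 gives
$$H_T\le\frac{5T}{\sigma_0^2\min_jn_j},$$
for any number of groups and any centered normal or flat prior on the grand mean.

Poisson and binomial likelihoods are not strongly log-concave. The set $\mathcal U$ in (6) accommodates them.

**Proposition 1.** *Assume (2), and let $\nu$ be a product of log-concave laws $\nu_j$, each with dimension and second moment at most $\ell$. There is $K=K(\ell)$ such that, if $\sigma_0^2\ge K\sqrt r$, then (6) and the moment bound in (9) hold with $c=K$ and $\delta=Ke^{-\sigma_0^2/K}$.*

*Proof.* Constants here depend only on $\ell$. A log-concave law satisfies a Poincaré inequality with constant at most an absolute multiple of its second moment (Bobkov, 1999). Poincaré inequalities tensorize and imply exponential concentration (Ledoux, 2001). So there is $w>0$ such that
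$$E_\nu\exp|f-E_\nu f|\le K\quad\text{for every }w\text{-Lipschitz }f.\tag{13}$$

Take $\mathcal U=\{u\in\mathcal M:\max_j|u_j|\le w\sigma_0^2/2\}$, where $u_j$ is the subvector belonging to factor $j$. For $u\in\mathcal U$, the law $\nu_u$ is a product. By Jensen's inequality for the normalizer, its $j$th factor has density at most $Ke^{w|x|/2}$ relative to $\nu_j$. Thus (13) gives $\operatorname{Cov}(\nu_u)\preceq KI$.

Next put $f(\theta)=\{\theta^\top(I-W)\theta/2\sigma_0^2\}^{1/2}$. This function is $\sigma_0^{-1}$-Lipschitz, and $\bar f=E_\nu f\le\sqrt{r\ell}/\sigma_0$. By (3) and Jensen's inequality,
$$\frac{d\pi_\theta}{d\nu}\le\exp(E_\nu f^2-f^2)\le\exp\{\operatorname{var}_\nu f+2\bar f(\bar f-f)\}.$$
For $\sigma_0^2\ge K\sqrt r$, the function $4\bar ff$ is $w$-Lipschitz. Hence $d\pi_\theta/d\nu$ has $L^2(\nu)$ norm at most $K$.

Cauchy–Schwarz and (13) now bound the posterior central fourth moments of unit linear functions, and therefore $C$. Since $E_\nu|\theta|\le\sqrt{r\ell}\le w\sigma_0^2/8$, they also give
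$$\pi(|\theta|>w\sigma_0^2/4)\le Ke^{-\sigma_0^2/K}.$$
Finally, $|u_j|\le|\theta|+|\xi_j|$ by (3). A normal tail bound gives
$$P(\max_j|\xi_j|>w\sigma_0^2/4)\le Kre^{-\sigma_0^2/K}.$$
The factor $r\le\sigma_0^4$ is absorbed by enlarging $K$. ∎

After enlarging $c$, the proposition also gives $\delta\le c^2/\sigma_0^4$. It applies to Poisson counts $Y_j\ge1$ with means $e_j\exp(\theta_j)$ and bounded $|\log(Y_j/e_j)|$. It applies also to binomial counts with logits $\theta_j$, bounded $n_j$ and $0<Y_j<n_j$.

In both cases, $H_T\le K\sqrt d\,T/\sigma_0^2$ in every fixed order once $\sigma_0^2\ge K\sqrt r$. The binomial log likelihood has bounded curvature, so Corollary 1 gives its exact order under the stated conditions on the priors, block dimensions and updating order. The Poisson log likelihood does not, and for it we have proved only the upper bounds.

**Remark 2.** The exclusion of zero counts cannot simply be dropped. Take a single Poisson count $Y=0$ with mean $\exp(\beta_0+\beta_1)$, and let both prior variances equal $\sigma^2\to\infty$. By dominated convergence, two successive states of $(x,y)=(\beta_0,\beta_1)/\sigma$ converge in total variation to those of the Gibbs sampler for a standard bivariate normal restricted to $x+y<0$.

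In this limit, $\psi(x)=E(x+y\mid x)$ is strictly increasing, because the mean of a standard normal truncated above at $a$ has derivative in $(0,1)$. Update $x$ first, and write $(x',y')$ for the next state. Then $\chi(y)=E\{\psi(x')\mid y\}$ is strictly decreasing, and
$$\operatorname{cov}(x+y,\ x'+y')=\operatorname{cov}\{\psi(y),\chi(y)\}<0 .$$
Thus $H_2$ does not tend to zero.
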